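# Adversarial Spheres, Effective Dimension and the Limits of a Simple Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide network trained on two concentric spheres can misclassify every radial projection of its training points. For semi-homogeneous kernels, Bachmann, Moosavi-Dezfooli and Hofmann (2021) showed that the accuracy on these projections is a step function of a statistic of the kernel matrix. They evaluated this statistic only after replacing the matrix by its expectation. We locate the transition for the true random matrix and remove semi-homogeneity, so that ReLU networks may have biases in every layer. As the gap between the spheres shrinks, the adversarial accuracy jumps from 0 to 1 at a deterministic sample size $n_*$. When the dimension grows, $n_*$ is asymptotic to an effective dimension of the kernel. For ReLU networks this requires no relation between gap and dimension. For balanced classes, and outside certain resonant scalings, we prove that $n_*$ is also the point at which the tightest uniform convergence bound stops being vacuous, although the test error vanishes on both sides. Increasing a positive output bias changes $n_*$ by at most a bounded factor.

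## 1 Introduction

Most generalization bounds for neural networks rest on uniform convergence. Nagarajan and Kolter (2019) challenged this approach with an experiment. A network trained to separate two concentric spheres has small test error, yet it misclassifies the set obtained by moving each training point radially to the other sphere. This adversarial set is itself a typical sample, so no two-sided uniform convergence bound can explain the test error.

Bachmann et al. (2021) studied the experiment at infinite width. Their main theorem applies to semi-homogeneous kernels, which include those of ReLU networks without hidden biases. It says that the adversarial accuracy takes one of three values, according to the size of $\gamma_K(n)=\mathbf 1^TK(X,X)^{-1}\mathbf y$. Since $\gamma_K(n)$ is random, the theorem does not identify a critical sample size. It also gives no control of the test error, which is needed to conclude that uniform convergence fails.

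We strengthen this theorem in the limit where the relative gap $\varepsilon$ between the spheres tends to zero.

- We prove a sharp transition at a deterministic sample size $n_*$ for a class of rotation-invariant kernels. It includes the ReLU NTK and NNGP of every depth, with arbitrary hidden biases.
- We determine $n_*$ up to a factor $1+o(1)$ when $d\to\infty$, and up to constants in every sufficiently large fixed dimension. The expected kernel can overestimate $n_*$ by an unbounded factor.
- In high dimension, away from resonances, we find the limiting test error. For balanced classes, the tightest uniform convergence bound tends to 1 below $n_*$ and is at most $(n_*/n)^2+o(1)$ above it.

Section 2 reviews related work and Section 3 fixes notation. Section 4 recalls the results we build on. Section 5 establishes and locates the transition, Section 6 treats generalization, and Section 7 discusses the scope of the results. All proofs are in the appendix.

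## 2 Related Work

Concentric spheres were used to study adversarial examples by Gilmer et al. (2018). The projection argument, and the suggestion that a trained network splits into a clean and a noisy part, are due to Nagarajan and Kolter (2019). The work closest to ours is Bachmann et al. (2021), whose results we recall in Section 4.

Negrea et al. (2020), Zhou et al. (2020) and Yang et al. (2021) study modified forms of uniform convergence for interpolating predictors. Glasgow et al. (2023) prove separate thresholds for generalization and for the failure of uniform convergence. They consider near-max-margin classifiers on linear and XOR data, with more dimensions than samples. Section 6 gives a related picture for a different distribution and learning rule.

The high-degree part of a dot-product kernel is known to act as a ridge penalty (El Karoui, 2010; Ghorbani et al., 2021). Misiakiewicz (2022) found the limiting spectrum when $n\asymp d^p$, and we use his theorem in that case. Equating the sample size with an effective dimension is a central idea in the theory of kernel learning curves (Canatar et al., 2021). Misiakiewicz and Saeed (2024) prove deterministic equivalents of this kind, with applications to the sphere at polynomial sample sizes. These works concern fresh test points, whereas an adversarial point is very close to a training point.

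We also borrow several techniques. Splitting a spectrum into a head and a tail follows Bartlett et al. (2020) and Barzilai and Shamir (2024). Bounding the smallest eigenvalue through Hadamard powers appears in Nguyen et al. (2021). Bietti and Bach (2021) and Chen and Xu (2021) read the decay of ReLU kernel expansions from their endpoint singularities.

## 3 Notation and Definitions

For a classifier $f$, let $L(f)=\mathbb P(yf(x)\le0)$, and let $\hat L_S(f)$ be the fraction of errors on a sample $S$. For a kernel $K$, let $\mathcal H$ be its reproducing kernel Hilbert space on the support of the data, with norm $\|\cdot\|$. The predictor $f_K$ is the interpolant of least norm. When the kernel matrix is invertible,
$$f_K(x)=K(x,X)K(X,X)^{-1}\mathbf y .$$

Let $N_j$ be the dimension of the space of spherical harmonics of degree $j$ on $S^{d-1}$. Let $Q_j$ be the corresponding Gegenbauer polynomial, normalized by $Q_j(1)=1$. The dot-product kernels we consider have two expansions with nonnegative coefficients,
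$$\kappa(t)=\sum_{m\ge0}a_mt^m=\sum_{j\ge0}\mu_jN_jQ_j(t).$$
The $\mu_j$ are the Mercer eigenvalues. We define the Taylor tail and the **effective dimension** by
$$A_m=\sum_{i>m}a_i,\qquad \mathcal N(s)=\sum_{j\ge0}N_j\frac{\mu_j}{\mu_j+s}.$$

We write $a\sim b$ if $a/b\to1$, $a\ll b$ if $a/b\to0$, and $a\asymp b$ if $a/b$ stays between positive constants. Limits of random variables are in probability.

## 4 Uniform Convergence and Infinitely Wide Networks

### 4.1 The Tightest Uniform Convergence Bound

Write $f_{S'}$ for the predictor trained on $S'$. The tightest algorithm-dependent uniform convergence bound of Nagarajan and Kolter (2019) is
$$\mathrm{UC}_\delta(n)=\inf_{\mathcal S}\ \sup_{S,S'\in\mathcal S}\big|L(f_{S'})-\hat L_S(f_{S'})\big| .$$
Here $\mathcal S$ ranges over the sets of samples of size $n$ that have probability at least $1-\delta$.

### 4.2 Adversarial Spheres

We take the radii to be $1$ and $1+\varepsilon$. Let $u$ be uniform on $S^{d-1}$. Independently, let $y=1$ with a fixed probability $q\in(0,1)$, and $y=-1$ otherwise. The input is
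$$x=(1+\varepsilon\xi)u,\qquad \xi=(1-y)/2 .$$
The label has mean $\bar y=2q-1$ and variance $v=4q(1-q)$. Put $z=(y-\bar y)/\sqrt v$. We also regard $y$ and $z$ as functions of $x$.

Let $\mathcal P$ move a point radially to the other sphere. For an i.i.d. sample, the adversarial set and the adversarial accuracy are
$$S_{\rm adv}=\big((\mathcal Px_i,-y_i)\big)_{i\le n},\qquad a_{\rm adv}=1-\hat L_{S_{\rm adv}}(f_K).$$

Call $K$ semi-homogeneous if $K-\beta^2$ is positively homogeneous of degree one in each argument, for some $\beta$. For such kernels, Theorem 3 of Bachmann et al. (2021) shows that $a_{\rm adv}$ equals $0$, the proportion of outer training points, or $1$. These cases occur when $\beta^2\gamma_K(n)$ lies below, between or above the two numbers $1/\varepsilon$ and $1+1/\varepsilon$.

### 4.3 NNGP and Neural Tangent Kernel

Let $\sigma$ be the ReLU. The NNGP kernel (Lee et al., 2018) and the NTK (Jacot et al., 2018) are given by $\Sigma^{(1)}=\Theta^{(1)}=x^Tx'+\beta_1^2$ and
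$$\Sigma^{(l+1)}=\mathbb E[\sigma(Z)\sigma(Z')]+\beta_{l+1}^2,\qquad \Theta^{(l+1)}=\Theta^{(l)}\,\mathbb E[\dot\sigma(Z)\dot\sigma(Z')]+\Sigma^{(l+1)} .$$
Here $(Z,Z')$ is centered Gaussian with covariance $\Sigma^{(l)}$ evaluated on $\{x,x'\}$. The output bias is $\beta=\beta_L$.

Without hidden biases, dividing $x^Tx'$ by $d$ gives the same predictor as replacing $\beta^2$ by $d\beta^2$. Our results allow this replacement.

## 5 Adversarial Spheres beyond Semi-Homogeneity

We replace semi-homogeneity by rotation invariance and some regularity in the radius.

**Definition 1.** Suppose that, for unit vectors $u,u'$ and radii $r,r'\in[1,2]$,
$$K(ru,r'u')=\beta^2+k(r,r',u^Tu'),$$
where $k$ does not depend on $d$. We call $K$ **admissible** if the following hold for some constant $C$.

- **(K1)** $k(r,r',t)=\sum_ma_m(r,r')t^m$, each $a_m(\cdot,\cdot)$ is a positive semidefinite kernel, and $k(r,r,1)\le C$.
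- **(K2)** $k(1,1,1)+k(r,r,1)-2k(1,r,1)\le C(r-1)$.
- **(K3)** $k$ is $C^2$ on $[1,2]^2\times(-1,1)$, and $|\partial_r\partial_{r'}k|\le C(1-t^2)^{-2}$.
- **(K4)** $\partial_r\partial_{r'}k(1,1,0)>0$, and $\kappa(t)=k(1,1,t)$ is not a polynomial.

From now on $a_m$, $A_m$, $\mu_j$ and $\mathcal N$ refer to this $\kappa$. We say that $K$ has **tail index** $\alpha>0$ if $A_m\sim c_\kappa m^{-\alpha}$ for some $c_\kappa>0$.

The Gaussian kernel plus a constant is admissible. So is the semi-homogeneous kernel with $k=rr'\kappa(t)$, whenever $\kappa$ is not a polynomial and $\kappa(0)>0$. Our main examples are the following.

**Theorem 1.** *Fix a depth $L\ge2$ and any hidden biases $\beta_1,\dots,\beta_{L-1}\ge0$. The ReLU NTK is admissible with tail index $1/2$, and the ReLU NNGP kernel is admissible with tail index $3/2$.*

**Standing assumptions.** The kernel is admissible, $k$ is fixed and $\varepsilon\to0$. The output bias may depend on $\varepsilon$ in any way, subject to $\beta\ge\beta_0$ for a fixed $\beta_0>0$. The dimension may also depend on $\varepsilon$, and at least one of the following holds.

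- **(P)** $d\to\infty$, and $\varepsilon\ge d^{-C}$ for some constant $C$.
- **(T)** $K$ has tail index $\alpha$, and $d\ge50\alpha+10$.

Thus the only restriction on the dimension is $d\ge35$ for the NTK and $d\ge85$ for the NNGP.

The first quantity we need measures how easily the kernel represents the label.

**Lemma 2.** *For small $\varepsilon$, the functions $1$ and $z$ belong to $\mathcal H$, and $\lambda:=\|z\|^{-2}\asymp\varepsilon^2$. If $d\to\infty$, then*
$$\lambda\sim q(1-q)\,\varepsilon^2\left[\partial_r\partial_{r'}k-\frac{(\partial_rk)^2}{\beta^2+k}\right]_{(r,r',t)=(1,1,0)} .$$

For $k=rr'\kappa(t)$, the bracket equals $a_0\beta^2/(a_0+\beta^2)$.

The second quantity measures the cost of memorization. Move every training point to the inner sphere, where its label is independent of its position. With an auxiliary regularizer $\tau=\varepsilon^{2/5}$, used only in the analysis, define
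$$G=\big(K(u_i,u_j)\big)_{i,j\le n},\qquad R=(G+\tau I)^{-1},\qquad g=\sum_{i}(R\mathbf z)_iK(u_i,\cdot),$$
where $\mathbf z=(z_1,\dots,z_n)$. Thus $g$ is a fit to pure noise. Set
$$\Gamma_n=\mathbb E\operatorname{tr}R,\qquad \theta=\frac{\lambda\Gamma_n}{1+\lambda\Gamma_n}.$$
The predictor is close to a mixture of the true label and this noise fit.

**Lemma 3.** *If $n\le\varepsilon^{-9/4}$, then*
$$f_K=\bar y+\theta(y-\bar y)+(1-\theta)\sqrt v\,g+e,$$
*where $\|e\|^2=O_{\mathbb P}\big(1+(1-\theta)^2n\varepsilon^{1/5}\big)$ and $\frac1n\sum_ie(x_i)^2\to0$.*

### 5.1 Adversarial Accuracy

Define the deterministic sample size
$$n_*=\min\{n:\lambda\Gamma_n\ge1\}.$$
Our main result consists of the next theorem and the evaluation of $n_*$ in Theorem 5.

**Theorem 4.** *For every sequence of sample sizes $n$,*
$$\frac1n\sum_{i=1}^n\left(y_if_K(\mathcal Px_i)-\frac{1-\lambda\Gamma_n}{1+\lambda\Gamma_n}\right)^2\to0 .$$
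*Moreover $n_*\to\infty$, and for every fixed $\eta\in(0,1)$,*
$$a_{\rm adv}\to\begin{cases}0&\text{if }n\le(1-\eta)n_*,\\[1mm] 1&\text{if }n\ge(1+\eta)n_*.\end{cases}$$

If $K$ is also semi-homogeneous, the three-value theorem of Section 4.2 turns these two limits into equalities with probability tending to one. Its intermediate phase can therefore retain positive probability only at sample sizes $(1+o(1))n_*$.

### 5.2 Properties of $n_*$

**Theorem 5.**

*(a) If $d\to\infty$, then*
$$n_*\sim\mathcal N(\lambda).$$
*In particular, $n_*\sim A_p/\lambda$ if $d^p\ll\varepsilon^{-2}\ll d^{p+1}$ for an integer $p\ge0$. If $\log(1/\varepsilon)/\log d\to\infty$, then $n_*=o(\varepsilon^{-2})$.*

*(b) If (T) holds with $d$ fixed, then*
$$n_*\asymp\varepsilon^{-2(d-1)/(d-1+2\alpha)} .$$

Part (a) includes the resonant scalings $\varepsilon^{-2}\asymp d^p$. Under (T) it also includes sample sizes that are exponential in $d$ or larger.

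For comparison, the expected-kernel formula of Bachmann et al. (2021) places the transition at $(1+o(1))A_0/\lambda$ when $d\to\infty$. Theorem 5 confirms this for $\varepsilon^{-2}\ll d$. In the later ranges the prediction is too large by the factor $A_0/A_p$, which is unbounded in $p$.

As an example, take the two-layer NTK with no hidden bias, $q=1/2$ and $\beta\to\infty$. Then $\kappa(1)=1$ and $(a_0,a_1,a_2)=(\frac1{2\pi},\frac12,\frac3{4\pi})$, which gives:

| Range | Limit of $\varepsilon^2n_*$ | Expected-kernel prediction |
|---|---|---|
| $1\ll\varepsilon^{-2}\ll d$ | $8\pi-4$ | $8\pi-4$ |
| $d\ll\varepsilon^{-2}\ll d^2$ | $4\pi-4$ | $8\pi-4$ |
| $d^2\ll\varepsilon^{-2}\ll d^3$ | $4\pi-10$ | $8\pi-4$ |

### 5.3 The Role of the Output Bias

Bachmann et al. (2021) proposed increasing $\beta$ as a remedy, and noted that its benefit saturates. We can bound this benefit in terms of sample size.

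**Corollary 5.1.** *If $d\to\infty$, then for any $\beta\ge\beta_0$, however fast it grows,*
$$\frac{\beta_0^2}{\beta_0^2+a_0}-o(1)\le\frac{n_*(\beta)}{n_*(\beta_0)}\le1+o(1).$$

## 6 Clean and Noisy Parts of the Predictor

Lemma 3 splits the predictor into a radial part and a noisy part. We now use this splitting to study generalization. In this section we assume in addition that
$$d\to\infty,\qquad |\log(\varepsilon^2d^p)|\to\infty\ \text{ for every integer }p\ge1,\qquad n/n_*\to\chi\in(0,\infty).$$
The second condition excludes the resonant scalings.

### 6.1 Test Error

At a fresh point, the noisy part vanishes.

**Theorem 6.** *For an independent test point $(x,y)$,*
$$f_K(x)-\frac{\chi y+\bar y}{1+\chi}\to0 .$$
*Consequently $L(f_K)\to0$ if $\chi>|2q-1|$, and $L(f_K)\to\min(q,1-q)$ if $\chi<|2q-1|$.*

Throughout the window $|2q-1|<\chi<1$, the test error and the adversarial accuracy therefore both tend to zero.

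### 6.2 The Threshold for Uniform Convergence

The adversarial set gives only a lower bound on $\mathrm{UC}_\delta(n)$. Above $n_*$, some other typical sample might still be misclassified entirely. The next theorem rules this out.

**Theorem 7.** *Let $q=1/2$ and fix $\delta\in(0,1/2)$. Then $L(f_K)\to0$, and*
$$\mathrm{UC}_\delta(n)\to1\quad\text{if }\chi<1,\qquad\qquad \limsup\mathrm{UC}_\delta(n)\le\chi^{-2}\quad\text{if }\chi>1 .$$

## 7 Discussion

The transition is decided by two costs. Representing the label as a radial function costs $1/\lambda$ in squared norm, and memorizing the labels as noise costs about $\Gamma_n$. The adversarial set is classified correctly once memorization is the more expensive option. In the balanced setting of Section 6, any fixed positive share of the radial solution already suffices to classify test points. This leaves a range of sample sizes in which uniform convergence fails, whatever the hidden biases and however large the output bias.

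Our statements are asymptotic in the gap, while the three-value theorem of Bachmann et al. (2021) is exact at fixed radii. We have not optimized the dimension bound in (T) or identified the constant in Theorem 5(b). Theorems 6 and 7 do not cover fixed dimension or resonant scalings, and we do not claim that the bound $\chi^{-2}$ is attained.

## Appendix A: Omitted Proofs

Constants $c,C>0$ depend only on $k$, $q$, $\beta_0$ and the exponent in (P). In particular they do not depend on $\beta$ or $d$. We use the standard Efron–Stein, symmetrization, contraction and VC inequalities (Boucheron et al., 2013). Efron–Stein extends to Hilbert spaces by summing over coordinates.

### A.1 Proof of Theorem 1

Let
$$F_0(w)=\frac12+\frac{\arcsin w}\pi,\qquad F_1(w)=\frac1\pi+\int_0^wF_0 .$$
Both functions have nonnegative Taylor coefficients that sum to one. Write $s_l(r)^2=\Sigma^{(l)}(ru,ru)$. This equals $2^{1-l}r^2$ plus a nonnegative constant. With $c_l=\Sigma^{(l)}/(s_l(r)s_l(r'))$, the arc-cosine formulas of Cho and Saul (2009) give
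$$\Sigma^{(l+1)}=\tfrac12s_l(r)s_l(r')F_1(c_l)+\beta_{l+1}^2,\qquad\Theta^{(l+1)}=\tfrac12\Theta^{(l)}F_0(c_l)+\Sigma^{(l+1)} .$$

**(K1).** By the Schur product theorem, power series in $t$ with positive semidefinite coefficients are closed under sums, products and composition with $F_0$ or $F_1$. Induction on $l$ gives (K1).

**(K2).** Let $t=1$. Since the ReLU is 1-Lipschitz, induction gives
$$2s_l(r)s_l(r')(1-c_l)\le s_l(r)^2+s_l(r')^2-2\Sigma^{(l)}\le(r-r')^2 .$$
Hence $F_0(c_l)$ and $F_1(c_l)$ are $1-O(|r-r'|)$. The recursion yields $k(r,r',1)=k(1,1,1)+O(|r-1|+|r'-1|)$.

**(K3).** The linear coefficient of $F_1$ is $1/2$, so $\Sigma^{(l+1)}-\frac14\Sigma^{(l)}$ is positive semidefinite. Taking $2\times2$ determinants gives $1-c_l^2\ge c(1-t^2)$. Now $F_1'$ is bounded, $F_1''=F_0'=O((1-w^2)^{-1/2})$ and $F_0''=O((1-w^2)^{-3/2})$.

By the chain rule and induction, the first derivatives of $c_l$ are bounded and its second derivatives are $O((1-t^2)^{-1/2})$. The second derivatives of $k$ are therefore $O((1-t^2)^{-3/2})$.

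**(K4).** The constant term of $F_1$ shows that $k(r,r',0)-\frac1{2\pi}s_{L-1}(r)s_{L-1}(r')$ is positive semidefinite. Its mixed derivative on the diagonal is thus nonnegative, and $\partial_r\partial_{r'}k(1,1,0)\ge s_{L-1}'(1)^2/(2\pi)>0$. The tail estimates below show that $\kappa$ is not a polynomial.

**Tail index.** We use the following Tauberian theorem (Feller, 1971, XIII.5). If $b_m\ge0$ is monotone and $\sum b_mt^m\sim C(1-t)^{-1/2}$ as $t\uparrow1$, then $b_m\sim C(\pi m)^{-1/2}$.

Set $r=r'=1$. Since $F_1'(1)=1$, each $1-c_l$ is asymptotic to a positive multiple of $1-t$. Hence $1-F_0(c_l)$ is asymptotic to a positive multiple of $\sqrt{1-t}$.

For the NTK, the recursion gives $\kappa(1)-\kappa(t)\sim C\sqrt{1-t}$ with $C>0$. As $\sum A_mt^m=(\kappa(1)-\kappa(t))/(1-t)$, the tail index is $1/2$.

For the NNGP, $\kappa'(t)=\prod_{l<L}\frac12F_0(c_l)$. The same argument applied to $\kappa'$ gives $\sum_{i>m}ia_i\sim Cm^{-1/2}$. Summation by parts then gives $A_m\sim\frac C3m^{-3/2}$. ∎

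### A.2 Proof of Lemma 2

Let $\Phi(x)=K(x,\cdot)$, and define
$$\bar\Phi=\mathbb E\Phi(x),\qquad\psi(u)=\Phi((1+\varepsilon)u)-\Phi(u),\qquad\zeta=\mathbb E[z\Phi(x)]=-\tfrac{\sqrt v}2\,\mathbb E\psi(u).$$
The last equality uses $\Phi(x)=\Phi(u)+\xi\psi(u)$. Since $K-\beta^2$ is positive semidefinite, $1\in\mathcal H$ and $\|1\|\le1/\beta_0$. Also $\|\Phi(x)-\bar\Phi\|\le C$, because $\beta^2$ cancels. Finally $\|\bar\Phi\|^2=\beta^2+M$, where $M\in[0,C]$ is the mean of $k$ over two independent inputs.

Write $\langle\psi(u),\psi(u')\rangle=D(u^Tu')$. By (K1), $D(t)=\sum_mD_mt^m$ with $D_m\ge0$. For $|t|<1$, $D(t)$ is the integral of $\partial_r\partial_{r'}k$ over $[1,1+\varepsilon]^2$.

For independent directions and $t=u^Tu'$, the variable $1-t^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Rescaling the Beta integral gives
$$\mathbb P(1-t^2\le s)\le s^{(d-1)/2},\qquad0\le s\le1. \tag{1}$$
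Thus $\mathbb E(1-t^2)^{-4}\le C$ for $d\ge10$, and (K2)–(K4) imply
$$D(1)\le C\varepsilon,\qquad\mathbb ED(t)^2\le C\varepsilon^4,\qquad\mathbb ED(t)\ge D(0)\ge c\varepsilon^2. \tag{2}$$
In particular $\|\zeta\|^2=\frac v4\mathbb ED(t)\asymp\varepsilon^2$.

Let $\rho=\langle\zeta,\bar\Phi\rangle/\|\bar\Phi\|^2$ and $\zeta'=\zeta-\rho\bar\Phi$. Since $\mathbb Ez=0$, neither $\|\zeta\|$ nor $\langle\zeta,\bar\Phi\rangle$ depends on $\beta$. Cauchy–Schwarz for the kernel $k$ gives $\langle\zeta,\bar\Phi\rangle^2\le M\|\zeta\|^2$. Therefore
$$\frac{\beta^2}{\beta^2+M}\|\zeta\|^2\le\|\zeta'\|^2=\|\zeta\|^2-\frac{\langle\zeta,\bar\Phi\rangle^2}{\beta^2+M}\le\|\zeta\|^2. \tag{3}$$

By rotation invariance, $\zeta'$ is constant on each sphere, so it is a linear combination of $1$ and $z$. Moreover $\mathbb E\zeta'(x)=\langle\zeta',\bar\Phi\rangle=0$ and $\mathbb E[z\zeta'(x)]=\langle\zeta',\zeta\rangle=\|\zeta'\|^2$. Hence $\zeta'=\|\zeta'\|^2z$. It follows that $z\in\mathcal H$, that $\lambda=\|\zeta'\|^2\asymp\varepsilon^2$, and that
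$$\lambda z=\zeta-\rho\bar\Phi,\qquad|\rho|\le C\varepsilon. \tag{4}$$

Now let $d\to\infty$, so that $t\to0$ and $M\to k(1,1,0)$. With $r'$ the radius of an independent input,
$$\langle\zeta,\bar\Phi\rangle=-\tfrac{\sqrt v}2\,\mathbb E\big[k(1+\varepsilon,r',t)-k(1,r',t)\big].$$
By (K1) and Cauchy–Schwarz, the difference in brackets has absolute value at most $C\sqrt{D(|t|)}\le C\varepsilon(1-t^2)^{-1}$. This difference divided by $\varepsilon$ is therefore bounded in $L^2$, as is $D(t)/\varepsilon^2$. By continuity of the derivatives and uniform integrability, their expectations tend to $\partial_rk(1,1,0)$ and $\partial_r\partial_{r'}k(1,1,0)$. Substituting in (3) completes the proof. ∎

### A.3 Proof of Lemma 3

Let $\Pi$ be the orthogonal projection onto the span of the $\Phi(x_i)$, so that $f_K=\Pi y$. Write $\psi_i=\psi(u_i)$, $\mathbf c=R\mathbf z$ and $\hat\Phi=\frac1n\sum_i\Phi(x_i)$. Note that $\|R\|_{\rm op}\le1/\tau$ and $\mathbb E\|\hat\Phi-\bar\Phi\|^2\le C/n$.

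**Step 1: smallest eigenvalues.** We claim that, with probability tending to one,
$$G\succeq\varepsilon^{1/5}I\qquad\text{and}\qquad K(X,X)\succeq\varepsilon^{1/5}I. \tag{5}$$

Suppose that $(u_i^Tu_j)^2\le1-s$ for all $i\ne j$, and that $n(1-s)^{m_0/2}\le1/2$. For $m>m_0$, Gershgorin's theorem gives $((u_i^Tu_j)^m)_{ij}\succeq I/2$. For any radii $r_i\in\{1,1+\varepsilon\}$, the Schur product of this matrix with $(a_m(r_i,r_j))_{ij}$ therefore dominates $\frac12\operatorname{diag}(a_m(r_i,r_i))$. Positive semidefiniteness also gives $a_m(1,1)\le2a_m(r_i,r_i)+2D_m$. Summing over $m>m_0$, both matrices in (5) dominate $(A_{m_0}/4-C\varepsilon)I$.

Under (P), take $s=1-d^{-1/2}$ and a sufficiently large constant $m_0$. Then $A_{m_0}$ is a positive constant. By (1), the separation condition fails with probability smaller than any power of $1/d$.

Under (T), take $s=\varepsilon^{10/(d-1)}$ and $m_0=\lceil2\log(2n)/s\rceil$. The failure probability is at most $n^2\varepsilon^5\le\varepsilon^{1/2}$, and
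$$A_{m_0}\ge c\,\varepsilon^{10\alpha/(50\alpha+9)}\log^{-\alpha}(1/\varepsilon)\gg\varepsilon^{1/5}.$$
This proves (5).

**Step 2: $g$ nearly interpolates $z$.** Given the directions, the $z_i$ are independent with mean zero and variance one. For any direction $u$ chosen independently of the training labels,
$$\mathbb E\big[\langle g,\psi(u)\rangle^2\mid u,u_1,\dots,u_n\big]\le\|RGR\|_{\rm op}D(1)\le C\varepsilon^{3/5}. \tag{6}$$
This includes $u=u_i$. Since $GR=I-\tau R$, we have $(z-g)(x_i)=\tau c_i-\xi_i\langle g,\psi_i\rangle$. On the event (5), $\|\tau\mathbf c\|_2^2\le Cn\varepsilon^{2/5}$. Using (6), and then the second bound in (5), we obtain
$$\sum_i(z-g)(x_i)^2=O_{\mathbb P}(n\varepsilon^{2/5}),\qquad\|\Pi(z-g)\|^2=O_{\mathbb P}(n\varepsilon^{1/5}). \tag{7}$$

**Step 3: $g+\lambda\Gamma_nz$ nearly lies in the range of $\Pi$.** We have
$$\sum_ic_i\Phi(x_i)=g+V,\qquad V=\sum_{i,j}R_{ij}\xi_iz_j\psi_i .$$
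Given the directions, $V$ has mean $-\frac{\sqrt v}2\sum_iR_{ii}\psi_i$. Rotation invariance gives $\mathbb E[R_{ii}\mid u_i]=\Gamma_n/n$, so $\mathbb EV=\Gamma_n\zeta$.

We bound the variance in two stages, with primes marking resampled quantities. Resampling label $j$ changes $V$ by
$$(z_j-z_j')\sum_iR_{ij}\xi_i\psi_i+(\xi_j-\xi_j')(R\mathbf z')_j\psi_j .$$
Here $\sum_j\|\sum_iR_{ij}\xi_i\psi_i\|^2\le nD(1)/\tau^2$ and $\mathbb E(R\mathbf z')_j^2\le\tau^{-2}$. By Efron–Stein, the conditional variance of $V$ is at most $CnD(1)/\tau^2$.

Resampling $u_j$ changes $R$ by a matrix of rank at most two and operator norm at most $1/\tau$. Hence $\sum_i|R_{ii}-R_{ii}'|\le2/\tau$, and $\sum_iR_{ii}\psi_i$ changes by at most $4\sqrt{D(1)}/\tau$ in norm. Efron–Stein bounds the variance of the conditional mean by $CnD(1)/\tau^2$ as well. Altogether,
$$\mathbb E\|V-\Gamma_n\zeta\|^2\le Cn\varepsilon^{1/5}.$$

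By (4),
$$g+\lambda\Gamma_nz=\Big[\sum_ic_i\Phi(x_i)-\Gamma_n\rho\hat\Phi\Big]-(V-\Gamma_n\zeta)+\Gamma_n\rho(\hat\Phi-\bar\Phi).$$
The bracket lies in the range of $\Pi$. As $\Gamma_n\le n/\tau$, the last term has expected squared norm at most $Cn\varepsilon^2/\tau^2$. Thus
$$\|(I-\Pi)(g+\lambda\Gamma_nz)\|^2=O_{\mathbb P}(n\varepsilon^{1/5}). \tag{8}$$

**Step 4: conclusion.** From $f_K=\bar y\,\Pi1+\sqrt v\,\Pi z$ and $\theta=(1-\theta)\lambda\Gamma_n$, the remainder is
$$e=\sqrt v(1-\theta)\big[\Pi(z-g)-(I-\Pi)(g+\lambda\Gamma_nz)\big]-\bar y(I-\Pi)1 .$$
The norm bound follows from (7), (8) and $\|1\|\le1/\beta_0$. Functions in the range of $I-\Pi$ vanish at the training points. Hence $e(x_i)=\sqrt v(1-\theta)(z-g)(x_i)$, and (7) gives the last claim. ∎

### A.4 Proof of Theorem 4

The identity
$$1/R_{11}=\min\{w^T(G+\tau I)w:w_1=1\}$$
shows that $\Gamma_n/n=\mathbb ER_{11}$ is nondecreasing in $n$. Choosing $w=(1,-1,0,\dots,0)$ cancels $\beta^2$ and gives $R_{11}\ge c$. Therefore
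$$cn\le\Gamma_n\le n/\tau\quad(n\ge2),\qquad c\,\varepsilon^{-8/5}\le n_*\le C\varepsilon^{-2}. \tag{9}$$

Since $\Phi(\mathcal Px_i)=\Phi(x_i)+y_i\psi_i$ and $f_K(x_i)=y_i$,
$$y_if_K(\mathcal Px_i)=1+\langle f_K,\psi_i\rangle .$$
Also $\langle y,\psi_i\rangle=-2$ and $\langle1,\psi_i\rangle=0$. We must show that $\langle f_K,\psi_i\rangle+2\theta$ tends to zero in mean square over $i$.

By (2), the Gram matrix of the $\psi_i$ has diagonal $O(\varepsilon)$, and its off-diagonal part has Frobenius norm $O_{\mathbb P}(n\varepsilon^2)$. So, simultaneously for all $h\in\mathcal H$,
$$\frac1n\sum_i\langle h,\psi_i\rangle^2\le\|h\|^2\,O_{\mathbb P}(\varepsilon/n+\varepsilon^2). \tag{10}$$

**Case $n\le\varepsilon^{-9/4}$.** By Lemma 3,
$$\langle f_K,\psi_i\rangle+2\theta=(1-\theta)\sqrt v\langle g,\psi_i\rangle+\langle e,\psi_i\rangle .$$
The first term has vanishing mean square by (6). By (9), $(1-\theta)n\varepsilon^2\le C$. Lemma 3 and (10) then show that the second term has mean square $O_{\mathbb P}(\varepsilon^{1/5})$.

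**Case $n>\varepsilon^{-9/4}$.** Here $\theta\to1$ by (9). The vector
$$\frac1n\sum_iz_i(\Phi(x_i)-\hat\Phi)-\rho\hat\Phi$$
lies in the range of $\Pi$. By (4) and $\|\Phi(x)-\bar\Phi\|\le C$, its distance from $\lambda z$ is $O_{\mathbb P}(n^{-1/2})$. Hence $\|y-f_K\|^2=O_{\mathbb P}(1+\varepsilon^{-4}/n)$. By (10), $\langle f_K,\psi_i\rangle+2$ has mean square $O_{\mathbb P}(\varepsilon^2+1/(n\varepsilon^2))$, which tends to zero.

This proves the first assertion, because $1-2\theta=(1-\lambda\Gamma_n)/(1+\lambda\Gamma_n)$.

If $n\ge(1+\eta)n_*$, the monotonicity of $\Gamma_n/n$ gives $\lambda\Gamma_n\ge1+\eta$. If $n\le(1-\eta)n_*$, it gives $\lambda\Gamma_n\le n/(n_*-1)\le1-\eta/2$ for small $\varepsilon$. Thus $1-2\theta$ is bounded away from zero, negative in the first case and positive in the second. The point $\mathcal Px_i$ is classified correctly exactly when $y_if_K(\mathcal Px_i)<0$. Markov's inequality over $i$ finishes the proof. ∎

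### A.5 Proof of Theorem 5

We need three lemmas on the spectrum. Define
$$B_j=\sum_{i\le j}N_i,\qquad T_j=\sum_{i>j}\mu_iN_i,\qquad\Lambda_j=\max_{i>j}\mu_i,\qquad\omega_j=\frac{j(j+d-2)}{d-1}.$$
Under (T), put $\nu=\lceil50\alpha\rceil\le d-1$.

The number $B_j$ lies between $\prod_{i=1}^{d-1}(1+j/i)$ and twice this product. Let $1\le j\le j'$. Keeping the first $\min(j,d-1)$ factors of the ratio of these products, or the first $\nu$ factors, gives
$$\frac{B_{j'}}{B_j}\ge\frac12\Big(\frac{j+j'}{2j}\Big)^{\min(j,d-1)},\qquad\frac{B_{j'}}{B_j}\ge c\Big(\frac{j'}j\Big)^\nu. \tag{11}$$

**Lemma 8.**

*(a) For $i\le j$, $\Lambda_j\le2T_i/(B_{j+1}-B_i)$.*

*(b) For fixed $j$ and $d\to\infty$, $\mu_jN_j\to a_j$ and $T_j\to A_j$.*

*(c) Under (T), $T_j\asymp\omega_j^{-\alpha}$ uniformly in $j\ge1$ and $d$. If both $j,d\to\infty$, then $T_j\sim c_\kappa\omega_j^{-\alpha}$.*

*Proof.* By Rodrigues' formula, the eigenvalue of the kernel $t^m$ in degree $j$ vanishes unless $m-j$ is even and nonnegative. In that case it equals a positive constant depending only on $d$, multiplied by
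$$\frac{m!}{2^j(m-j)!}\,\frac{\Gamma((m-j+1)/2)}{\Gamma((m+j+d)/2)},$$
where $\Gamma(\cdot)$ is Euler's function (see also Azevedo and Menegatto, 2015). Replacing $j$ by $j+2$ multiplies this by $(m-j)/(m+j+d)$. Hence $\mu_{j+2}\le\mu_j$, and $\Lambda_j=\mu_l$ for some $l\in\{j+1,j+2\}$. The multiplicities are nondecreasing, so the degrees in $(i,l]$ with the parity of $l$ have total multiplicity at least $(B_l-B_i)/2$. Each has eigenvalue at least $\mu_l$. This proves (a).

These eigenvalues are nonnegative and $Q_j(1)=1$. We can therefore write $t^m=\mathbb EQ_{J_m}(t)$ for a random degree $J_m\le m$. With $W_m=\omega_{J_m}$,
$$T_j=\sum_ma_m\,\mathbb P(W_m>\omega_j).$$
Differentiating the Gegenbauer equation repeatedly at $t=1$ gives
$$Q_j^{(b)}(1)=\prod_{i=0}^{b-1}\frac{(d-1)(\omega_j-\omega_i)}{d-1+2i}.$$
The first two derivatives of $t^m=\mathbb EQ_{J_m}(t)$ at $t=1$ now yield
$$\mathbb EW_m=m,\qquad\operatorname{Var}W_m=\frac{2m(m-1)}{d-1}. \tag{12}$$
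For fixed $m$ and $d\to\infty$, it follows that $\mathbb P(J_m=m)\to1$. Dominated convergence proves (b).

For (c), note that $Q_j^{(\nu)}(1)$ is always nonnegative, and is at least $c\,\omega_j^\nu$ for $j\ge2\nu$. Also $\omega_j\le j^2$. The $\nu$-th derivative therefore gives $\mathbb EW_m^\nu\le Cm^\nu$. Put $s=\omega_j\ge1$. For $\eta\in(0,1)$, Markov's inequality and dyadic summation give
$$\sum_{m\le\eta s}a_m\mathbb P(W_m>s)\le Cs^{-\nu}\sum_{m\le\eta s}a_mm^\nu\le C\eta^{\nu-\alpha}s^{-\alpha}. \tag{13}$$
The remaining $a_m$ sum to at most $C(\eta s)^{-\alpha}$. Taking $\eta=1/2$ gives $T_j\le Cs^{-\alpha}$. For $m\ge2s$, (12) and Chebyshev's inequality give $\mathbb P(W_m>s)\ge1-8/(d-1)\ge1/9$. Thus $T_j\ge cs^{-\alpha}$.

Finally let $j,d\to\infty$ with $\eta$ fixed. By (12), $\mathbb P(W_m>s)=\mathbf 1_{m>s}+o(1)$ uniformly over $|m-s|>\eta s$. We apply this for $m>\eta s$ and use (13) for the smaller $m$. The $a_m$ with $|m-s|\le\eta s$ sum to $(O(\eta)+o(1))s^{-\alpha}$. Hence $s^\alpha T_j=c_\kappa+O(\eta+\eta^{\nu-\alpha})+o(1)$. Let $\eta\downarrow0$. ∎

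Let $G_{>j}\preceq G$ be the Gram matrix of $\sum_{i>j}\mu_iN_iQ_i$. Its diagonal entries equal $T_j$. The $Q_i$ are orthogonal with $\mathbb EQ_i(t)^2=1/N_i$, so
$$\mathbb E\|G_{>j}-T_jI\|_F^2\le n^2\Lambda_jT_j. \tag{14}$$

**Lemma 9.** *Under (P), $\mathbb E\operatorname{tr}R^3\le Cn$ for $n\le\varepsilon^{-9/4}$. Under (T), $\mathbb E\operatorname{tr}R^3\le CnT_j^{-3}$ whenever $j\ge1$ and $B_j\ge n$.*

*Proof.* Under (P), Step 1 of A.3 gives $G\succeq cI$ outside an event of superpolynomially small probability. On that event use $\|R\|_{\rm op}\le1/\tau$, which is polynomial in $d$.

Under (T), put $j_s=2^sj$ for integers $s\ge0$. Since $\omega_{2j}\le4\omega_j$, Lemma 8(c) and (11) give
$$T_{j_s}\ge c\,4^{-\alpha s}T_j,\qquad B_{j_s}\ge c\,2^{\nu s}B_j .$$
For $s$ at least a constant $s_0$, we have $B_{j_s}\ge2B_j$, and so $\Lambda_{j_s}\le4T_j/B_{j_s}$ by Lemma 8(a). By (14) and $G\succeq G_{>j_s}$, the expected number of eigenvalues of $G$ below $T_{j_s}/2$ is at most
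$$4n^2\Lambda_{j_s}/T_{j_s}\le Cn\,2^{(2\alpha-\nu)s}.$$
This tends to zero, so $G$ is almost surely invertible.

Eigenvalues at least $T_{j_{s_0}}/2$ contribute at most $CnT_j^{-3}$ to $\operatorname{tr}R^3$. Those in $[T_{j_{s+1}}/2,T_{j_s}/2)$ contribute at most $CnT_j^{-3}2^{(8\alpha-\nu)s}$ in expectation. The sum over $s\ge s_0$ converges because $\nu>8\alpha$. ∎

**Lemma 10.** *Let $d,n\to\infty$ with $n=O(\varepsilon^{-2})$. Then $\mathcal N(1/\Gamma_n)\sim n$. Moreover, every subsequence has a further subsequence on which one of the following holds.*

*(R) $n\asymp d^p$ for an integer $p\ge1$, and $\Gamma_{n'}\asymp n'$ for every $n'\asymp n$.*

*(N) There are degrees $j^-\le j^+$ such that $T:=T_{j^+}\sim T_{j^-}$ and*
$$B_{j^-}=o(n),\qquad\Lambda_{j^+}=o(T/n),\qquad\tau=o(T). \tag{15}$$
*At every sample size $n'\asymp n$, we have $\mathbb E\|TR-I\|_F^2=o(n)$ and $\Gamma_{n'}\sim n'/T$.*

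*Proof.* After passing to a subsequence, we are in one of three cases.

1. $d^p\ll n\ll d^{p+1}$ for an integer $p\ge0$. Take $j^-=j^+=p$.
2. $n/N_p\to\varphi\in(0,\infty)$ for an integer $p\ge1$. Take $j^-=p-1$ and $j^+=p$.
3. $\log n/\log d\to\infty$, so that (T) holds. Let $j$ be least with $B_j\ge n$; then $j\to\infty$. Take $j^\pm=j\pm\lceil j/\sqrt{\min(j,d)}\rceil$.

Put $T=T_{j^+}$. In the first two cases, $T\to A_p>0$, and (15) follows from Lemma 8(a,b).

In the third case, the first bound in (11) gives $B_{j^-}=o(B_{j-1})$ and $B_j=o(B_{j^+})$. Lemma 8(c) gives $T_{j^-}\sim T_j\sim T$. Lemma 8(a), applied with the degrees $j\le j^+$, then gives $\Lambda_{j^+}=o(T/n)$. Finally $n>B_{j-1}\ge cj^\nu$, so $T\ge cj^{-2\alpha}\ge cn^{-1/25}\gg\tau$. Thus (15) holds in all three cases.

In every case $n=o(B_{j^++1})$ and $T_{j^++1}\asymp T$. By Lemma 9, at every sample size $n'\asymp n$,
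$$\mathbb E\operatorname{tr}(TR)^3\le Cn'. \tag{16}$$

Split $G$ into the degrees at most $j^-$, the middle degrees in $(j^-,j^+]$, and $G_{>j^+}$. The first part includes the constant $\beta^2$ and has rank $o(n)$. By (14), $\mathbb E\|G_{>j^+}/T-I\|_F^2=o(n)$. A limiting spectral distribution is unchanged by perturbations whose rank, trace norm or squared Frobenius norm is $o_{\mathbb P}(n)$.

In cases 1 and 3, the middle part is positive semidefinite with trace $o(nT)$. The spectral distribution of $(G+\tau I)/T$ therefore tends to the point mass at one. By (16), $x^{-1}$ and $x^{-2}$ are uniformly integrable under the expected spectral distribution. This proves (N), since the argument applies unchanged to any $n'\asymp n$. In
$$\mathcal N(1/\Gamma_n)=\sum_iN_i\frac{\mu_i\Gamma_n}{1+\mu_i\Gamma_n},$$
the low degrees contribute at most $B_{j^-}=o(n)$. The middle degrees contribute at most $(T_{j^-}-T)\Gamma_n=o(n)$. By (15), the high degrees contribute $(1+o(1))T\Gamma_n\sim n$.

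In case 2, (R) follows from (9) and (16). We now use Theorem 2 of Misiakiewicz (2022): for fixed $p$ and $n/N_p\to\varphi$, the spectral distribution of $(Q_p(u_i^Tu_j))_{ij}$ converges to the Marchenko–Pastur law with ratio $\varphi$ and mean one. Let $Y$ have this law. The limiting spectrum of $G+\tau I$ is then the law of $A_p+a_pY$. By (16),
$$\Gamma_n/n\to\gamma:=\mathbb E(A_p+a_pY)^{-1}.$$
The Marchenko–Pastur equation reads
$$A_p\gamma+\frac{a_p\gamma}{1+\varphi a_p\gamma}=1 .$$
Its two terms are the limiting contributions to $\mathcal N(1/\Gamma_n)/n$ of the degrees above $p$ and of degree $p$. The lower degrees contribute $o(1)$. So $\mathcal N(1/\Gamma_n)\sim n$ in this case too. ∎

*Proof of Theorem 5(a).* By the definition of $n_*$ and the monotonicity of $\mathcal N$,
$$\mathcal N(1/\Gamma_{n_*-1})\le\mathcal N(\lambda)\le\mathcal N(1/\Gamma_{n_*}).$$
By (9) and Lemma 10, both ends are asymptotic to $n_*$.

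If $d^p\ll\varepsilon^{-2}\ll d^{p+1}$, then $\lambda B_p\to0$ and $\Lambda_p=o(\lambda)$. Hence $\lambda\mathcal N(\lambda)\to A_p$. If $\log(1/\varepsilon)/\log d\to\infty$, then $\lambda\mathcal N(\lambda)\le\lambda B_p+T_p\to A_p$ for every $p$, and so $\lambda\mathcal N(\lambda)\to0$.

*Proof of Theorem 5(b).* Here constants may depend on $d$. We have $B_j\asymp j^{d-1}$ and $T_j\asymp j^{-2\alpha}$. Let $n\to\infty$ with $n=O(\varepsilon^{-2})$. Lemma 9 and Hölder's inequality give $\Gamma_n\le Cn^{1+2\alpha/(d-1)}$.

For the reverse bound, let $i$ be largest with $B_i\le n/4$. The matrix $G_{>i}$ has trace $nT_i$, and $G-G_{>i}$ has rank at most $n/4$. So at least $n/2$ eigenvalues of $G$ are at most $4T_i$. Since $T_i\asymp n^{-2\alpha/(d-1)}\gg\tau$, we obtain $\Gamma_n\asymp n^{1+2\alpha/(d-1)}$. Applying this at $n_*$ and $n_*-1$, with $\lambda\asymp\varepsilon^2$, proves the claim. ∎

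### A.6 Proof of Corollary 5.1

By (3),
$$\lambda(\beta_0)\le\lambda(\beta)\le(1+M/\beta_0^2)\,\lambda(\beta_0),$$
and $M\to a_0$. The function $\mathcal N$ does not depend on $\beta$. It is decreasing, while $s\mathcal N(s)$ is increasing. Now apply Theorem 5(a). ∎

### A.7 Proof of Theorem 6

It suffices to work along the subsequences of Lemma 10. Alternative (R), applied at $n_*$ and $n_*-1$, would give $\varepsilon^{-2}\asymp n_*\asymp d^p$, which is excluded. So (N) holds. Applying it at $n$, $n_*$ and $n_*-1$ gives $\lambda\Gamma_n\to\chi$ and $\theta\to\chi/(1+\chi)$. By Lemma 3, it remains to show that $g(x)\to0$ and $e(x)\to0$.

We have $g(x)=g(u)+\xi\langle g,\psi(u)\rangle$, and the second term tends to zero by (6). Let $R'$ be the regularized inverse for the directions $u_1,\dots,u_n,u$. Block inversion gives
$$\mathbb E[g(u)^2\mid u_1,\dots,u_n,u]=\sum_{i\le n}\left(\frac{R'_{i,n+1}}{R'_{n+1,n+1}}\right)^2 .$$
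By (N) and exchangeability, the last column of $TR'-I$ has expected squared norm $o(1)$. The displayed quantity therefore tends to zero in probability, and so does $g(u)$.

By Lemma 3, $\|e\|=o_{\mathbb P}(\sqrt n)$ and $\frac1n\sum_i|e(x_i)|\to0$. Hence
$$|\langle e,\bar\Phi\rangle|\le\frac1n\sum_i|e(x_i)|+\|e\|\,\|\hat\Phi-\bar\Phi\|\to0 .$$
The centered features are bounded, so symmetrization and contraction give
$$\mathbb E\sup_{\|h\|\le1}\Big|\,\mathbb E_x|\langle h,\Phi(x)-\bar\Phi\rangle|-\frac1n\sum_i|\langle h,\Phi(x_i)-\bar\Phi\rangle|\,\Big|\le\frac C{\sqrt n}.$$
Applying this uniform bound to $e$ gives $\mathbb E_x|e(x)|\to0$.

The limits of the test error follow by inspecting the sign of $\chi y+\bar y$ for $y=\pm1$. ∎

### A.8 Proof of Theorem 7

Theorem 6 gives $L(f_K)\to0$.

**The case $\chi<1$.** We use the argument of Nagarajan and Kolter (2019). Since $q=1/2$, the samples $S$ and $S_{\rm adv}$ have the same law. For any $\mathcal S$ of probability at least $1-\delta$, both lie in $\mathcal S$ with probability at least $1-2\delta>0$. By Theorems 4 and 6, with probability tending to one,
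$$\hat L_{S_{\rm adv}}(f_S)-L(f_S)\ge1-o(1).$$
The latter event does not depend on $\mathcal S$, and the two events intersect for small $\varepsilon$. Hence $\mathrm{UC}_\delta(n)\to1$.

**The case $\chi>1$.** As in A.7, we work along a subsequence satisfying (N).

*Step 1: a deterministic class containing the noisy part.* Here $z=y$, and
$$T\|g\|^2\le T\mathbf z^TR\mathbf z\le n+\sqrt n\,\|(TR-I)\mathbf z\|_2=n+o_{\mathbb P}(n),$$
because $\mathbb E\|(TR-I)\mathbf z\|_2^2=\mathbb E\|TR-I\|_F^2$. Also $T\|e\|^2=o_{\mathbb P}(n)$. Together with Theorem 6, this gives a deterministic sequence $\eta\to0$ for which $(f_K-\theta y)/(1-\theta)$ belongs, with probability tending to one, to
$$\mathcal C=\big\{h\in\mathcal H:\ \|h\|^2\le(1+\eta)n/T,\quad\mathbb E\min(|h(x)|,1)\le\eta\big\}.$$
The classifier $\theta y+(1-\theta)h$ can err at $x$ only if $|h(x)|\ge\theta/(1-\theta)$, and this ratio tends to $\chi$.

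The restriction of $h\in\mathcal C$ to the unit sphere has norm at most $\|h\|$ in the space of the kernel $\beta^2+\kappa$. Split it orthogonally at the degrees $j^-$ and $j^+$ into $h_{\rm lo}+h_{\rm mid}+h_{\rm hi}$. Then
$$h(x)=h_{\rm hi}(u)+h_1(x),\qquad h_1(x)=h_{\rm lo}(u)+h_{\rm mid}(u)+\xi\langle h,\psi(u)\rangle .$$

*Step 2: $h_1$ is uniformly negligible on a typical sample.* By (15), $\mathbb Eh_{\rm hi}(u)^2\le\Lambda_{j^+}\|h\|^2=o(1)$. Thus $\mathbb E\min(|h_1(x)|,1)=o(1)$ uniformly over $\mathcal C$.

Fix a sample. The maps $h\mapsto(h_{\rm mid}(u_i))_i$ and $h\mapsto(\xi_i\langle h,\psi_i\rangle)_i$ have squared Hilbert–Schmidt norms at most $n(T_{j^-}-T)$ and $nD(1)$. Both are at most $\eta_1^2nT$ for a deterministic $\eta_1\to0$. Each map therefore has at most $\eta_1n$ squared singular values above $\eta_1T$. It follows that all the vectors $(h_1(x_i))_i$, for $h\in\mathcal C$, lie within $O(\sqrt{\eta_1n})$ of one subspace $W\subset\mathbb R^n$ with
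$$\dim W\le B_{j^-}+2\eta_1n=o(n).$$

For each $s$, the sets $\{i:w_i>s\}$ with $w\in W$ form a class of VC dimension at most $\dim W+1$. Moreover,
$$\min(|a|,1)=\int_0^1(\mathbf 1_{a>s}+\mathbf 1_{-a>s})\,ds .$$
The VC bound thus shows that the Rademacher complexity of $\{\min(|h_1|,1):h\in\mathcal C\}$ is $O(\sqrt{(\dim W+1)/n}+\sqrt{\eta_1})=o(1)$ on every sample. By symmetrization,
$$\sup_{h\in\mathcal C}\frac1n\sum_i\min(|h_1(x_i)|,1)\to0. \tag{17}$$

*Step 3: the high degrees.* Let $\phi_i$ be the feature vector of $u_i$ for the kernel $\sum_{l>j^+}\mu_lN_lQ_l$, and write $\Lambda=\Lambda_{j^+}$. Then $\|\phi_i\|^2=T$ and $\mathbb E\langle\phi_i,w\rangle^2\le\Lambda\|w\|^2$. Define
$$Z=\max_{\sigma\in[-1,1]^n}\Big|\sum_{i\ne j}\sigma_i\sigma_j\langle\phi_i,\phi_j\rangle\Big| .$$
We bound $Z$ by decoupling. For a uniformly random subset $J\subset\{1,\dots,n\}$,
$$Z\le4\,\mathbb E_J\max_\sigma\sum_{i\in J}|\langle\phi_i,w_\sigma\rangle|,\qquad w_\sigma=\sum_{j\notin J}\sigma_j\phi_j .$$

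Condition on $J$ and on the $\phi_j$ with $j\notin J$. The span $U$ of these vectors has dimension at most $n$. For $i\in J$, the projection of $\phi_i$ on $U$ therefore has expected squared norm at most $n\Lambda$. Symmetrization and contraction give
$$\mathbb E\sup_{w\in U,\ \|w\|\le1}\ \sum_{i\in J}|\langle\phi_i,w\rangle|\le n\sqrt\Lambda+2\sqrt{n\cdot n\Lambda}=3n\sqrt\Lambda .$$
The quantity $\max_\sigma\|w_\sigma\|$ is fixed by the conditioning and is at most $\sqrt{nT+Z}$. Hence
$$\mathbb EZ\le12\,n\sqrt\Lambda\,\sqrt{nT+\mathbb EZ}.$$
Since $n\Lambda=o(T)$, we conclude that $\mathbb EZ=o(nT)$.

Fix $0<s<\chi$. For $h\in\mathcal C$, let $F$ be the fraction of indices with $|h_{\rm hi}(u_i)|\ge s$. Take $\sigma_i=\operatorname{sgn}h_{\rm hi}(u_i)$ on these indices and $\sigma_i=0$ elsewhere. Cauchy–Schwarz gives $snF\le\|h\|\sqrt{nFT+Z}$, and therefore
$$s^2F^2\le(1+\eta)\big(F+Z/(nT)\big).$$
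Thus $F\le s^{-2}+o_{\mathbb P}(1)$ uniformly over $\mathcal C$.

*Step 4: conclusion.* For small $\varepsilon$, an error of $\theta y+(1-\theta)h$ at $x_i$ forces $|h_{\rm hi}(u_i)|\ge s$ or $|h_1(x_i)|\ge(\chi-s)/2$. By Step 3 and (17), with probability tending to one,
$$\sup_{h\in\mathcal C}\hat L_S\big(\theta y+(1-\theta)h\big)\le s^{-2}+o(1). \tag{18}$$

Let $\mathcal S$ consist of the samples $S$ that satisfy (18), have $(f_S-\theta y)/(1-\theta)\in\mathcal C$, and have $L(f_S)\le o(1)$. We take the $o(1)$ terms deterministic and slow enough that $\mathbb P(\mathcal S)\to1$. For all $S,S'\in\mathcal S$,
$$|L(f_{S'})-\hat L_S(f_{S'})|\le s^{-2}+o(1).$$
Letting $s\uparrow\chi$ proves $\limsup\mathrm{UC}_\delta(n)\le\chi^{-2}$. ∎
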